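# Landmark Degree Matching: Minimax Rates and the Noise Threshold for Shuffled Regression with a Smooth Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors record the same $n$ objects. Their readings are related by an unknown diffeomorphism and Gaussian noise of level $\sigma$, and the pairing is lost. The theory of this shuffled regression problem has required the map to be affine or monotone. In a two-sensor setting like that of Landmark Alternating Diffusion, we compare local density patterns at landmarks, and obtain an estimator that needs neither restriction and runs in polynomial time for fixed dimension and smoothness. For $C^\beta$ diffeomorphisms of the $d$-dimensional torus, with $d\ge2$ and $\beta>1$, we determine the minimax risk, conditional on a random design, up to logarithmic factors. It is polynomially small until $\sigma$ reaches $n^{-1/(d+2\beta-2)}$, and then it jumps to a constant. As an application, we recover the pairing with the same order of errors as an oracle that knows the map.

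## 1. Introduction

Data sets increasingly describe one collection of objects through several sensors. Fusion methods such as canonical correlation analysis and alternating diffusion [11] need to know which readings belong together. In particle tracking, record linkage and the alignment of learned representations [18], that information is often missing. The map between the sensors must then be learned from two unordered point clouds. Non-rigid registration algorithms such as robust point matching [4] and coherent point drift [14] are widely used for this purpose.

We are concerned with the statistical theory of this task, known as shuffled regression or geometric planted matching. When the map is known and the dimension $d$ is fixed, the pairing can be recovered exactly if $\sigma=o(n^{-2/d})$ and almost exactly if $\sigma=o(n^{-1/d})$ [10]. The same thresholds hold for an unknown rotation [22], and high-dimensional rotations are treated in [15]. Unknown linear and affine maps are studied in [16, 6, 2]. Nonparametric results assume that the map is increasing on the line [17, 5] or is the gradient of a convex function [21]. In both cases it is an optimal transport map, so the marginal laws determine it.

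A general smooth map is not determined by the marginal laws. For a uniform design, precomposing it with any volume-preserving diffeomorphism changes neither of them. To our knowledge, it has remained open whether such a map can be estimated at all, at what rate, and under how much noise. We answer the three questions up to logarithmic factors.

Our two-sensor setting follows Landmark Alternating Diffusion (LAD), due to Yeh, Wu, Talmon and Tsui [23], which builds on [19]. LAD connects two diffeomorphically related sensors through paired landmarks, and uses landmark degrees to cancel a sampling density. We observe that once the density is cancelled, here by a kernel with vanishing moments, what remains of the degrees is a random pattern that both sensors share. Matching this pattern produces paired landmarks without any known pairs. We call the method *Landmark Degree Matching* (LDM). Landmarks also drive the lower bound: by relaying the influence of each point through a few points at a nearby landmark, we show that shuffled data reveal only low-frequency information.

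Several ingredients have precedents. Comparing local density patterns is the principle of particle image velocimetry [9]. Our correction of Fourier coefficients is a discrete form of Moser's argument [13], related to [3] and [1]. The counting of cycles in Section 6.4 follows [10]. Laws of shuffled samples are compared with product laws, by different methods, in [8].

Section 2 states the problem and recalls LAD, and Section 3 describes LDM. Section 4 gives the minimax theory, which Section 5 applies to the pairing. Section 6 contains the proofs.

## 2. Background on Shuffled Regression and LAD

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with geodesic distance $|x-x'|$. For nearby points, $x-x'$ denotes the shortest vector between them. We observe $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in $\mathbb T$, where
$$y_{\pi(i)}=\Phi(x_i)+\sigma\xi_i .$$
The permutation $\pi$ and the map $\Phi$ are unknown. The $\xi_i$ are independent standard Gaussian vectors, independent of the design $\mathcal X=(x_i)$.

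For $a>0$, let $\|f\|_{C^a}$ be the largest of the sup norms of the derivatives of order less than $a$ and the $(a-\lceil a\rceil+1)$-Hölder seminorms of those of order $\lceil a\rceil-1$. Matrices carry the operator norm. Fix $\beta>1$ and $\Lambda\ge2$. Let $\mathcal F$ be the class of $\Lambda$-bi-Lipschitz diffeomorphisms of $\mathbb T$ with $\|\nabla\Phi\|_{C^{\beta-1}}\le\Lambda$. As in [17], the risk is computed with the design held fixed:
$$\mathcal R_n(\mathcal X)=\inf_{\hat\Phi}\ \sup_{\Phi\in\mathcal F,\ \pi}\ \mathbb E\Big[\sup_x|\hat\Phi(x)-\Phi(x)|\ \Big|\ \mathcal X\Big].$$

LAD takes paired landmarks as input. It forms, for each sensor, a matrix $\mathbf W^{(j)}$ of kernel affinities between data and landmarks. It then passes from one sensor to the other through the row normalization of $\mathbf W^{(1)}\mathbf D^{-\alpha}\mathbf W^{(2)\top}$. The diagonal matrix $\mathbf D$ holds landmark degrees, and $\alpha=1$ removes the landmark density from the limit.

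## 3. Proposed Landmark Degree Matching (LDM) Algorithm

### 3.1. Landmark degree matching

Put $\ell=\log n$, $s=\lceil\beta\rceil-1$, and
$$h=\max\{\sigma,n^{-1/d}\},\qquad \epsilon=\ell^2h,\qquad L=\max\big\{\ell^2\epsilon,\ (\sigma^2\epsilon^d)^{1/(2\beta+d)}\big\}.$$
The *landmark set* $\mathcal Z$ is the regular grid of spacing $1/\lceil1/\epsilon\rceil$ in the space of the second sensor. For $b\in\mathcal Z$, the *window* $\mathcal Z_b$ consists of the landmarks within distance $L$ of $b$.

Fix a nonzero smooth kernel $K$, supported in $B(0,1/2)$ and orthogonal to all polynomials of degree at most $s$. The $s$-th Laplacian power of a bump function is an example. The vanishing moments will cancel the density. To account for noise, set
$$\tilde K(w)=\mathbb E\big[K(w-\sigma\xi/\epsilon)\ \big|\ |\xi|\le\ell\big].$$

A *chart* with centre $b\in\mathcal Z$ and base point $a\in\mathbb T$ is a map $Q(x)=b+q(x-a)$ on $B(a,r_0)$. Here $q$ is a polynomial map of degree at most $s$ with $q(0)=0$, its coefficients are at most $\Lambda$ in modulus, and the singular values of $\nabla q(0)$ lie in $[\Lambda^{-1},\Lambda]$. The constant $r_0=r_0(d,\beta,\Lambda)$ is so small that every chart is $2\Lambda$-bi-Lipschitz and has image in $B(b,1/8)$. Restrict $a$ and the coefficient vector to $\epsilon^\beta$-nets of their ranges. This gives a family $\mathcal Q_b$ of polynomially many charts.

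The *landmark degrees* of the second sensor, and of the first sensor seen through $Q$, are
$$D(z)=\sum_{j=1}^nK\Big(\frac{z-y_j}\epsilon\Big),\qquad D_Q(z)=\sum_{x_i\in B(a,r_0)}\tilde K\Big(\frac{z-Q(x_i)}\epsilon\Big).$$
They are column sums of affinity matrices, so they do not depend on $\pi$.

**Algorithm 1 (LDM).** *Input:* the two clouds and $\sigma,\beta,\Lambda$.

1. Choose a maximal $L/(8\Lambda)$-separated set $\mathcal B\subset\mathcal Z$.
2. For each $b\in\mathcal B$, find $\hat Q_b\in\mathcal Q_b$ minimizing $\sum_{z\in\mathcal Z_b}(D(z)-D_Q(z))^2$. Its base point $\hat a_b$ gives a paired landmark $(\hat a_b,b)$.
3. Let $w_b(x)$ be proportional to $(1-|x-\hat a_b|/L)_+$, normalized to sum to one over $\mathcal B$.

*Output:* $\hat\Phi(x)=\sum_bw_b(x)\hat Q_b(x)$.

The average is well defined when some weight is positive and the points being averaged lie in a ball of radius $1/8$. Otherwise we set $\hat\Phi(x)=0$. The algorithm uses $n^{C(d,\beta)}$ arithmetic operations and kernel evaluations.

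### 3.2. Justification of LDM from a signal-to-noise perspective

The following heuristic explains the threshold and is not used in the proofs. About $\nu=n\epsilon^d$ points contribute to each degree. The density of the second cloud involves the Jacobian of $\Phi$, so it is of class $C^{\beta-1}$. Its contribution to a degree is therefore $O(\nu\epsilon^{\beta-1})$.

The sampling fluctuation has size $\sqrt\nu$. When $\epsilon\gg\sigma$, both sensors see nearly the same fluctuation, because they see the same objects. It dominates the density term when $n\epsilon^{d+2\beta-2}\ll1$. Such a bandwidth can exist even when the noise far exceeds the spacing of the points.

## 4. Asymptotic Analysis of LDM under the Random Design Setup

### 4.1. Setting

**Assumption 4.1.** The dimension is $d\ge2$, and $\sigma=\sigma_n\in[0,1]$. The $x_i$ are i.i.d. with a density $p$ satisfying $p\ge\Lambda^{-1}$ and $\|p\|_{C^{\beta-1}}\le\Lambda$.

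Throughout, $c,C,A$ are positive constants that depend only on $d,\beta,\Lambda$ and $K$, and $n$ is sufficiently large in terms of these. Define
$$\sigma_*=n^{-1/(d+2\beta-2)},\qquad r_n=(\sigma^2h^d)^{\beta/(2\beta+d)}+\sqrt n\,h^{\beta+d/2}.$$

### 4.2. Upper and lower bounds

We begin with the guarantee for LDM. The proofs are deferred to Section 6.

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $\sigma\le\ell^{-3}\sigma_*$. With probability at least $1-n^{-2}$, the design has the following property. For every $\Phi\in\mathcal F$ and every $\pi$, with conditional probability at least $1-n^{-\beta-2}$,*
$$\sup_x|\hat\Phi(x)-\Phi(x)|\le\ell^Ar_n ,$$
*and $\hat\Phi-\Phi$ is $\ell^{-1}$-Lipschitz.*

The next theorem shows that both the rate and the restriction on $\sigma$ are necessary, whatever the computing time.

**Theorem 4.3.** *Suppose Assumption 4.1 holds with $p\equiv1$. With probability tending to one:*

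1. *$\mathcal R_n(\mathcal X)\ge\ell^{-A}\min\{r_n,1\}$;*
2. *if $\sigma\ge\ell^8\sigma_*$, then $\mathcal R_n(\mathcal X)\ge c$.*

The loss is bounded, and $n^{-\beta/d}\le r_n\le2\sigma_*$ whenever $\sigma\le\sigma_*$. The two theorems therefore combine as follows.

**Corollary 4.4.** *For a uniform design, with probability tending to one,*
$$\ell^{-A}r_n\le\mathcal R_n(\mathcal X)\le\ell^Ar_n\quad\text{if }\sigma\le\ell^{-3}\sigma_*,\qquad\qquad \mathcal R_n(\mathcal X)\asymp1\quad\text{if }\sigma\ge\ell^8\sigma_* .$$

For $\sigma\le n^{-1/d}$, the rate is $(\sigma^2/n)^{\beta/(2\beta+d)}+n^{-\beta/d}$. This is the rate of regression with known pairs, so shuffling costs at most logarithms. For larger $\sigma$, the effective sample size in the first term falls from $n$ to $\sigma^{-d}$. The second term is the displacement that a change of Jacobian can conceal. Across a polylogarithmic range of noise levels around $\sigma_*$, the risk jumps from about $\sigma_*$ to a constant.

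For $d=\beta=2$, up to logarithms, the regimes are:

| Noise level $\sigma$ | Minimax risk |
|---|---|
| below $n^{-1}$ | $n^{-1}$ |
| $n^{-1}$ to $n^{-1/2}$ | $(\sigma^2/n)^{1/3}$ |
| $n^{-1/2}$ to $n^{-3/10}$ | $\sigma^{4/3}$ |
| $n^{-3/10}$ to $n^{-1/4}$ | $\sqrt n\,\sigma^3$ |
| above $n^{-1/4}$ | $1$ |

## 5. Application to Recovering the Pairing

Given the output of LDM, let $\hat\pi$ minimize $\sum_i|y_{\hat\pi(i)}-\hat\Phi(x_i)|^2$. This is a linear assignment problem.

**Theorem 5.1.** *Suppose Assumption 4.1 holds and $\sigma\le n^{-1/d}$. For any $\Phi\in\mathcal F$ and $\pi$, which may depend on the design,*
$$\mathbb E\,\#\{i:\hat\pi(i)\ne\pi(i)\}\le Cn^2\sigma^d+C/n .$$
*Conversely, if $\pi$ is uniformly random, every estimator makes at least $cn^2\sigma^d$ errors in expectation, even when $\Phi$ is known to be the identity.*

Thus $\hat\pi=\pi$ with probability tending to one if $\sigma=o(n^{-2/d})$, and the fraction of errors vanishes if $\sigma=o(n^{-1/d})$. The thresholds known for a given map [10] and for a rotation [22] hold for the whole class $\mathcal F$, with no logarithmic loss.

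## 6. Proof of the Main Theorems

### 6.1. Some background material for the proof

**Lemma 6.1** ([12, 20]; see also [7]). *Let $d\ge2$ and let the $x_i$ be i.i.d. uniform. With probability tending to one, there is a partition of $\mathbb T$ into sets $U_i$ of volume $1/n$ with $U_i\subset B(x_i,C\ell^{3/4}n^{-1/d})$.*

A trigonometric polynomial has *degree at most $N$* if its frequencies satisfy $|k|_\infty\le N$. Write $\operatorname{osc}_rf(x)=\sup_{|x'-x|\le r}|f(x')-f(x)|$.

**Lemma 6.2.** *If $f$ has degree at most $N$ and $Nr\le1$, then $\|\operatorname{osc}_rf\|_q\le CNr\|f\|_q$ for $1\le q\le\infty$.*

*Proof.* Taylor's series gives $\operatorname{osc}_rf\le\sum_{\alpha\ne0}r^{|\alpha|}|\partial^\alpha f|/\alpha!$. Bernstein's inequality gives $\|\partial^\alpha f\|_q\le(2\pi N)^{|\alpha|}\|f\|_q$. The sum is at most $(e^{2\pi dNr}-1)\|f\|_q$. ∎

For $u\in\mathbb T^n$, let $P_u$ be the law of the multiset $\{u_i+\sigma\xi_i\}$. We give measures the total variation norm, so that probability measures have norm one. By Pinsker's inequality and data processing,
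$$\|P_u-P_{u'}\|^2\le\sigma^{-2}\sum_i|u_i-u_i'|^2.\tag{6.1}$$
Under a uniform prior on $\pi$, the multiset is a sufficient statistic. Le Cam's two-point bound then gives
$$\Phi\in\mathcal F,\quad\|P_{\Phi(\mathcal X)}-P_{\mathcal X}\|\le1\quad\Longrightarrow\quad\mathcal R_n(\mathcal X)\ge\tfrac14\sup_x|\Phi(x)-x|.\tag{6.2}$$

### 6.2. Proof of Theorem 4.2

Put $\nu=n\epsilon^d$ and $M=(L/\epsilon)^d$. Both are at least $\ell^4$. Also $|\mathcal Z_b|\asymp M$ and $L\to0$. Let $\|\cdot\|_b$ be the Euclidean norm on $\mathbb R^{\mathcal Z_b}$.

Since $\sigma\ell/\epsilon\le1/\ell$, the kernel $\tilde K$ is supported in $B(0,1)$ and satisfies $\|\tilde K\|_2\ge c$. It has bounded derivatives and the same vanishing moments as $K$. Moreover,
$$\|\tilde K(\cdot+v)-\tilde K\|_{L^2(B(0,3))}\ge c\min\{1,|v|\}.\tag{6.3}$$
For $|v|\ge2$ this holds because the supports are disjoint. For $0<|v|<2$, both supports lie in $B(0,3)$, and with $j=\lceil2/|v|\rceil$ we have
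$$\|\tilde K\|_2\le\|\tilde K(\cdot+jv)-\tilde K\|_2\le j\|\tilde K(\cdot+v)-\tilde K\|_2 .$$

For $Q\in\mathcal Q_b$ with base point $a$, and $z\in\mathcal Z_b$, set $K_{Q,z}(x)=\tilde K((z-Q(x))/\epsilon)$, extended by zero. Its support has diameter at most $C\epsilon$ and lies in $B(a,4\Lambda L)$. For $Q,Q'\in\mathcal Q_b$ with base points $a,a'$, define
$$\Delta(Q,Q')=\begin{cases}\sup_{B(a,L)}|Q-Q'|,&|a-a'|\le10\Lambda L,\\ L,&\text{otherwise.}\end{cases}$$
In the first case, $H=Q-Q'$ is a polynomial of degree at most $s$. All norms on such polynomials are equivalent, so after rescaling by $L$,
$$|H|\le C\Delta,\qquad|\nabla H|\le C\Delta/L\qquad\text{on }B(a,20\Lambda L).\tag{6.4}$$
For the same reason, $|H|\ge c\Delta$ on some ball $B'\subset B(a,L/(2\Lambda))$ of radius $cL$.

The next lemma collects what we need from the design. It does not involve $\Phi$.

**Lemma 6.3.** *With probability at least $1-n^{-2}$, the following hold.*

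*(a) Every ball of radius $\epsilon$ contains at most $C\nu$ design points.*

*(b) For all $b,b'\in\mathcal Z$, $Q\in\mathcal Q_b$, $Q'\in\mathcal Q_{b'}$ and $z\in\mathcal Z_b\cap\mathcal Z_{b'}$,*
$$|D_Q(z)-D_{Q'}(z)|\le C\nu\epsilon^{\beta-1}+C\sqrt{\nu\ell}\,\|K_{Q,z}-K_{Q',z}\|_\infty .$$

*(c) For all $b\in\mathcal Z$ and $Q,Q'\in\mathcal Q_b$,*
$$\|D_Q-D_{Q'}\|_b\ge c\sqrt{M\nu}\,\min\{1,\Delta(Q,Q')/\epsilon\}.$$

*Proof.* Part (a) follows from Chernoff's bound and a covering argument.

For (b), change variables to get $\mathbb ED_Q(z)=\nu\int\tilde K(w)\,p_Q(z-\epsilon w)\,dw$, where $p_Q=(p\circ Q^{-1})|\det\nabla Q^{-1}|$. The $C^{\beta-1}$ norm of $p_Q$ is bounded. The vanishing moments therefore give $|\mathbb ED_Q(z)|\le C\nu\epsilon^{\beta-1}$. The function $K_{Q,z}-K_{Q',z}$ is supported on a set of probability at most $C\epsilon^d$. Bernstein's inequality and a union bound over polynomially many choices prove (b).

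For (c), fix $Q,Q'$ with $\Delta>0$. Write $g_z=K_{Q,z}-K_{Q',z}$ and $\mu=\min\{1,\Delta/\epsilon\}$. By (6.4), $\|g_z\|_\infty\le C\mu$. We claim that
$$\int g_z^2\,p\ge c\epsilon^d\mu^2\quad\text{for at least }cM\text{ landmarks }z\in\mathcal Z_b.\tag{6.5}$$
If $|a-a'|>10\Lambda L$, the two terms of $g_z$ have disjoint supports, and every $z$ qualifies.

Otherwise, $Q(B')$ contains a ball of radius $cL$, and hence $cM$ landmarks $z=Q(x_z)\in\mathcal Z_b$ with $x_z\in B'$. Fix one, and use the variable $w=(z-Q(x))/\epsilon\in B(0,3)$. Then
$$g_z(x)=\tilde K(w)-\tilde K\big(w+v+O(\Delta/L)\big),\qquad v=H(x_z)/\epsilon,\qquad|v|\ge c\Delta/\epsilon .$$
If $\Delta\ge\ell\epsilon$, the second term vanishes. If $\Delta<\ell\epsilon$, then $\Delta/L\le\mu/\ell$, and (6.3) applies. This proves (6.5).

The support of each $g_z$ meets at most $C$ of the others. We can thus keep $cM$ landmarks that satisfy (6.5) and whose functions $g_z$ have disjoint supports.

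Replace the sample by a Poisson process of intensity $np$. The sums $S_z=\sum_ig_z(x_i)$ become independent, with variances $V_z=n\int g_z^2p\ge c\nu\mu^2$. Their fourth central moments equal $3V_z^2+n\int g_z^4p\le CV_z^2$. Hence $\mathbb ES_z^4\le C(\mathbb ES_z^2)^2$, and the Paley–Zygmund inequality gives $\mathbb P(S_z^2\ge V_z/2)\ge c$. By independence, $\sum_zS_z^2\ge cM\nu\mu^2$ except with probability $e^{-cM}$.

Conditioning the process to have $n$ points multiplies this probability by at most $e\sqrt n$. Since $M\ge\ell^4$, a union bound proves (c). ∎

We can now prove Theorem 4.2.

*Proof.* Fix a design satisfying Lemma 6.3, and fix $\Phi$ and $\pi$. Define $K_{\Phi,z}$ and $D_\Phi(z)$ as for a chart, but on all of $\mathbb T$.

*Bias.* For $z\in\mathcal Z$, round the Taylor polynomial of $\Phi$ at $\Phi^{-1}(z)$ to a chart $Q_z^*\in\mathcal Q_z$. For $\epsilon\le r\le r_0/2$,
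$$|Q_z^*-\Phi|\le Cr^\beta,\qquad|\nabla Q_z^*-\nabla\Phi|\le Cr^{\beta-1}\qquad\text{on }B(\Phi^{-1}(z),r).\tag{6.6}$$
Consequently, for $z\in\mathcal Z_b$,
$$\|K_{Q_z^*,z}-K_{\Phi,z}\|_\infty\le C\epsilon^{\beta-1},\qquad\|K_{Q_b^*,z}-K_{\Phi,z}\|_\infty\le CL^\beta/\epsilon .$$
Compare $\Phi$ with $Q_z^*$ using (a), and $Q_z^*$ with $Q_b^*$ using (b). This yields
$$\|D_\Phi-D_{Q_b^*}\|_b\le C\sqrt M\big(\nu\epsilon^{\beta-1}+\sqrt{\nu\ell}\,L^\beta/\epsilon\big).\tag{6.7}$$

*Variance.* Condition on $\max_i|\xi_i|\le\ell$, which fails with probability at most $Cne^{-c\ell^2}$. The $\xi_i$ remain independent, and $\mathbb ED(z)=D_\Phi(z)$.

For a fixed $f\in\mathbb R^{\mathcal Z_b}$, the quantity $\langle f,D-D_\Phi\rangle$ is a sum of independent centred terms. The $i$-th term is bounded by $C(\sigma\ell/\epsilon)\sum_{|z-\Phi(x_i)|\le\epsilon}|f(z)|$. By (a), the squares of these bounds sum to at most $C(\sigma\ell/\epsilon)^2\nu\|f\|_b^2$. Hoeffding's inequality and a union bound give
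$$|\langle f,D-D_\Phi\rangle|\le C\ell^{3/2}\sqrt\nu\,(\sigma/\epsilon)\|f\|_b\tag{6.8}$$
for all $b$ and all $f=D_Q-D_{Q_b^*}$ with $Q\in\mathcal Q_b$. The total failure probability is at most $n^{-\beta-2}$.

*Local error.* Take $f=D_{\hat Q_b}-D_{Q_b^*}$. Since $\hat Q_b$ is a minimizer, $\|f\|_b^2\le2\langle f,D-D_{Q_b^*}\rangle$. The choice of $L$ ensures that $\sigma/\sqrt M\le L^\beta$. Combining (6.7), (6.8) and (c), we obtain
$$\min\{\epsilon,\Delta(Q_b^*,\hat Q_b)\}\le\Delta_n:=C\big(\sqrt\nu\,\epsilon^\beta+\ell^{3/2}L^\beta\big).$$
We check that $\Delta_n=o(\epsilon)$. First, $\sqrt\nu\,\epsilon^{\beta-1}=(\epsilon/\sigma_*)^{(d+2\beta-2)/2}\to0$. Second, $L^\beta\le(\ell^2\epsilon)^\beta+\epsilon^{\beta(d+2)/(2\beta+d)}\le\epsilon n^{-c}$, because both exponents exceed one.

It follows that $\Delta(Q_b^*,\hat Q_b)\le\Delta_n<L$, so the two base points are within $10\Lambda L$ of each other. By (6.4) and (6.6),
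$$|\hat Q_b-\Phi|\le C\Delta_n,\qquad|\nabla\hat Q_b-\nabla\Phi|\le C\Delta_n/L\qquad\text{on }B(\hat a_b,L).$$
In particular, $|\Phi(\hat a_b)-b|\le C\Delta_n$.

*Averaging.* Every $\Phi(x)$ lies within $L/(8\Lambda)+C\epsilon$ of some $b\in\mathcal B$, and for that $b$ we have $|x-\hat a_b|\le L/2$. Since $\mathcal B$ is separated, at most $C$ weights are positive at any point. The weights are therefore $C/L$-Lipschitz. Hence $\hat\Phi-\Phi=\sum_bw_b(\hat Q_b-\Phi)$ is bounded by $C\Delta_n\le\ell^Ar_n$, and its Lipschitz constant is at most $C\Delta_n/L\le1/\ell$. ∎

### 6.3. Proof of Theorem 4.3

In the next two lemmas we assume that
$$\ell^{d+11}n^{-1/d}\le\sigma\le1,\tag{6.9}$$
and we set $N=\lceil\ell^6/\sigma\rceil$ and $\kappa=n/N^d$. Then $\kappa\ge c\ell^{2d+10}$.

Partition $\mathbb T$ into cubes of side $1/m$, where $m=\lceil\ell/\sigma\rceil$, and regard their centres $z$ as landmarks. Call $u\in\mathbb T^n$ *well spread* if every cube contains at least $J=\lceil\ell^2\rceil$ of its points. The first lemma says that the shuffled law does not detect a motion that preserves the low frequencies and the centre of mass.

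**Lemma 6.4.** *Let $u(t)$, $0\le t\le1$, be a $C^1$ path of well spread configurations with $|\dot u_i|\le n^C$. Suppose that $\sum_i\dot u_i=0$, and that $\sum_ie^{2\pi\mathrm ik\cdot u_i(t)}$ is constant in $t$ for all $|k|_\infty\le N$. Then $\|P_{u(t)}-P_{u(0)}\|\le1/n$ for all $t$.*

*Proof.* Call a quantity *negligible* if it is uniformly smaller than every fixed power of $1/n$ for large $n$. We fix $t$ and show that $\frac d{dt}P_{u(t)}$ is negligible.

The finite complex measures on finite multisets in $\mathbb T$ form a commutative Banach algebra. The product of two measures is the image of their product measure under union of multisets. Let $\gamma(x)$ be the law of the singleton $\{x+\sigma\xi\}$, and put $\gamma_j=\gamma(u_j)$. Then
$$P_u=\prod_j\gamma_j,\qquad\nabla_{u_i}P_u=\nabla\gamma(u_i)\prod_{j\ne i}\gamma_j,\qquad\|\gamma(x)-\gamma(x')\|\le\frac{|x-x'|}\sigma .$$

*Step 1: approximate division by $\gamma(x)$.* For each landmark $z$, choose a set $I_z$ of $J$ indices of points in its cube. These sets are disjoint. Define polynomials $E_z$ and $R_z$ in a variable $w$ by
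$$E_z(w)=\prod_{j\in I_z}(\gamma_j-w),\qquad\prod_{j\in I_z}\gamma_j=wR_z(w)+E_z(w).\tag{6.10}$$
Expanding the product shows that $\|R_z(w)\|\le3^J$ when $\|w\|\le2$. Set
$$q_z(x)=R_z(\gamma(x))\prod_{j\notin I_z}\gamma_j .$$
Say that $x$ is *near* $z$ if it lies within $1/m$ of the cube of $z$. In that case $\|E_z(\gamma(x))\|\le(C/\ell)^J$.

If $x$ is near two distinct landmarks $z$ and $z'$, then (6.10) gives
$$q_z(x)-q_{z'}(x)=(R_zE_{z'}-R_{z'}E_z)(\gamma(x))\prod_{j\notin I_z\cup I_{z'}}\gamma_j .\tag{6.11}$$
This has norm at most $2(3C/\ell)^J$, which is negligible.

Next, let $u_i$ lie in the cube of $z$. If $i\notin I_z$, then
$$q_z(u_i)-\prod_{j\ne i}\gamma_j=-E_z(\gamma_i)\prod_{j\notin I_z,\ j\ne i}\gamma_j ,\tag{6.12}$$
which is negligible. If $i\in I_z$, the left side of (6.12) is zero. To see this, treat the $\gamma_j$ as indeterminates, put $w=\gamma_i$ in (6.10), and cancel $\gamma_i$ in the polynomial ring.

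*Step 2: gluing over the landmarks.* Let $\tau=\sigma/\ell^3$, and let $\chi_z(x)$ be the probability that $x+\tau\xi$ falls in the cube of $z$. Then $\sum_z\chi_z=1$ and $\sum_z|\nabla\chi_z|\le C/\tau$. The sum of $\chi_z(x)+\tau|\nabla\chi_z(x)|$ over the landmarks that $x$ is not near is at most $Ce^{-c\ell^4}$. This stays negligible after multiplication by $3^J$.

Define the algebra-valued vector field
$$\omega(x)=\sum_z\chi_z(x)\,q_z(x)\,\nabla\gamma(x).$$
By (6.11) and (6.12), $\omega(u_i)-\nabla_{u_i}P_u$ is negligible.

Each $q_z\nabla\gamma$ is the gradient of a polynomial in $\gamma(x)$. Let $z(x)$ be the landmark whose cube contains $x$. Since $\sum_z\nabla\chi_z=0$,
$$\partial_a\omega_b-\partial_b\omega_a=\sum_z(\partial_a\chi_z\,\partial_b\gamma-\partial_b\chi_z\,\partial_a\gamma)\,(q_z-q_{z(x)}).\tag{6.13}$$
By (6.11), this is negligible too.

*Step 3: Fourier expansion.* Moving the mean of a Gaussian density of variance $\tau^2$ by $\mathrm iy$ multiplies its modulus by $e^{|y|^2/(2\tau^2)}$. Thus $\omega$ extends to an entire function, and for $|y|\le\tau$,
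$$\sum_z|\chi_z(x+\mathrm iy)|\le2,\qquad\|\gamma(x+\mathrm iy)\|\le2,\qquad\|\nabla\gamma(x+\mathrm iy)\|\le C/\sigma .$$
Shifting the contour gives $\|\hat\omega(k)\|\le C3^J\sigma^{-1}e^{-2\pi\tau|k|}$. Since $\tau N\ge\ell^3$, the frequencies with $|k|_\infty>N$ contribute negligibly.

For $k\ne0$, put $c_k=k\cdot\hat\omega(k)/|k|^2$. By (6.13), each $k_a\hat\omega_b(k)-k_b\hat\omega_a(k)$ is negligible, and hence so is $\hat\omega(k)-kc_k$. Up to a negligible error, therefore,
$$\nabla_{u_i}P_u=\hat\omega(0)+\sum_{0<|k|_\infty\le N}k\,c_k\,e^{2\pi\mathrm ik\cdot u_i}.$$
Take the inner product with $\dot u_i$ and sum over $i$. By hypothesis, every term on the right cancels. ∎

The second lemma corrects a volume-preserving flow so that Lemma 6.4 applies to it.

**Lemma 6.5.** *Let the design be uniform. Let $v$ be a deterministic smooth vector field, possibly depending on $n$, with $\operatorname{div}v=0$, $\int v=0$ and $\|v\|_\infty,\|\nabla v\|_\infty\le1$. Let $\Psi_t$ be its flow. With probability tending to one, there are trigonometric vector fields $\theta_t$, $0\le t\le1$, of degree at most $N$, such that $\Phi_t=\Psi_t+\theta_t\circ\Psi_t$ satisfies:*

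*(a) $\|P_{\Phi_t(\mathcal X)}-P_{\mathcal X}\|\le1/n$;*

*(b) $\|\theta_t\|_\infty\le C\ell\kappa^{-1/2}\min\{t,1/N\}$;*

*(c) $\sum_i|\Phi_1(x_i)-\Psi_1(x_i)|^2\le C\ell N^d\|v\|_2^2$.*

*Proof.* Let $\mathcal V$ be the space of real functions on $\mathbb R^d$ that are the sum of a linear function and a trigonometric polynomial of degree at most $N$. Let $\mathcal H=\nabla\mathcal V\subset L^2(\mathbb T;\mathbb R^d)$. The orthogonal projection onto $\mathcal H$ is convolution with
$$G=I+\nabla\Gamma,\qquad\Gamma(x)=\sum_{0<|k|_\infty\le N}\frac{k}{2\pi\mathrm i|k|^2}\,e^{2\pi\mathrm ik\cdot x}.$$
Summing coefficients and using $d\ge2$, we find
$$\|G\|_\infty+\|G\|_2^2\le CN^d,\qquad\|\Gamma\|_\infty\le CN^{d-1},\qquad\|\Gamma\|_2^2\le C\ell N^{d-2}.\tag{6.14}$$
We also have $\|G\|_1\le C\ell^{d+1}$. Indeed, on these frequencies the multiplier $kk^\top/|k|^2$ is a sum of $O(\ell)$ smooth dyadic pieces. The pieces are dilates of one function, so their kernels are bounded in $L^1$. The Dirichlet kernel that imposes the cutoff has $L^1$ norm at most $C\ell^d$.

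Lift the trajectories $w_i=w_i(t)=\Psi_t(x_i)$ to $\mathbb R^d$. Define $\rho_t\in\mathcal H$ and $F_t:\mathcal H\to\mathcal H$ by requiring, for all $f\in\mathcal V$,
$$\langle\rho_t,\nabla f\rangle=\frac1n\sum_i\big[f(w_i)-f(x_i)\big],\qquad\langle F_t(\theta),\nabla f\rangle=\frac1n\sum_i\big[f(w_i+\theta(w_i))-f(w_i)\big].$$
We will solve $F_t(\theta_t)=-\rho_t$. This equation says that $\sum_if(\Phi_t(x_i))$ is constant for each $f\in\mathcal V$, which gives the two conservation hypotheses of Lemma 6.4.

*Step 1: the size of $\rho_t$.* We have
$$\dot\rho_t(x)=\frac1n\sum_iG(x-w_i)v(w_i),\qquad\rho_t(x)=\frac1n\sum_i\big[\Gamma(x-x_i)-\Gamma(x-w_i)+w_i-x_i\big].$$
The $w_i$ are i.i.d. uniform and $v\perp\mathcal H$, so the summands are centred. Both sums are Lipschitz in $(x,t)$, with constants polynomial in $n$. Bernstein's inequality, (6.14) and a fine grid show that, with probability tending to one,
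$$\|\rho_t\|_\infty\le C\ell\kappa^{-1/2}\min\{t,1/N\}\qquad\text{for all }t.\tag{6.15}$$
The factor $t$ comes from integrating the first formula, and the factor $1/N$ comes from the second.

Also, $\mathbb E\|\dot\rho_t\|_2^2\le CN^d\|v\|_2^2/n$. By Markov's inequality, with probability at least $1-1/\ell$,
$$n\|\rho_1\|_2^2\le C\ell N^d\|v\|_2^2.\tag{6.16}$$

*Step 2: inverting $F_t$.* Put $r=\ell^{-d-2}/N$. By Lemma 6.1 and (6.9), the sets $\Psi_t(U_i)$ partition $\mathbb T$, have volume $1/n$, and lie in $B(w_i,r)$. For $\zeta\in\mathcal H$ we have $\zeta=G*\zeta$. Hence
$$\big(F_t'(\theta)\zeta-\zeta\big)(x)=\sum_i\int_{\Psi_t(U_i)}\big[G(x-w_i-\theta(w_i))\zeta(w_i)-G(x-y)\zeta(y)\big]\,dy .$$
If $\|\theta\|_\infty\le r$, the modulus of this expression is at most
$$(\operatorname{osc}_{2r}G)*(|\zeta|+\operatorname{osc}_r\zeta)+|G|*\operatorname{osc}_r\zeta .$$
By Lemma 6.2 and Young's inequality, for $q=2$ and $q=\infty$,
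$$\|F_t'(\theta)\zeta-\zeta\|_q\le CNr\|G\|_1\|\zeta\|_q\le\tfrac12\|\zeta\|_q .$$

Now $F_t(0)=0$, and $\|\rho_t\|_\infty\le r/4$ by (6.15). So $\theta\mapsto\theta-F_t(\theta)-\rho_t$ is a contraction of the ball $\|\theta\|_\infty\le r$ into itself. Its unique fixed point $\theta_t$ satisfies $\theta_0=0$ and $\|\theta_t\|_q\le2\|\rho_t\|_q$ for $q=2,\infty$. This proves (b). Part (c) follows from (6.16), because
$$\sum_i|\theta_1(w_i)|^2\le n\big\||\theta_1|+\operatorname{osc}_r\theta_1\big\|_2^2\le Cn\|\theta_1\|_2^2 .$$

*Step 3: the remaining hypotheses of Lemma 6.4.* By the implicit function theorem, $\theta_t$ is $C^1$ in $t$. Its derivative is bounded by $n^C$, since $F_t'(\theta_t)^{-1}$ has sup-operator norm at most $2$ and $G$, $\nabla G$, $\nabla\theta_t$ are polynomially bounded.

The point $\Phi_t(x_i)$ is within $2r$ of every point of $\Psi_t(U_i)$. A cube thus contains $\Phi_t(x_i)$ whenever $\Psi_t(U_i)$ meets the concentric cube of half the side. There are at least $n(2m)^{-d}\ge\kappa\ge J$ such indices. The configurations are well spread, and Lemma 6.4 gives (a). ∎

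With these lemmas, we can prove Theorem 4.3.

*Proof.* Fix a nonzero field $v=(\partial_2g,-\partial_1g,0,\dots,0)$, where $g$ is smooth and supported in $(0,1)^d$. Scale it down so that its flow satisfies
$$\sup_x|\Psi_t(x)-x|\ge ct,\qquad\|\Psi_t-\mathrm{id}\|_{C^{s+1}}\le c_0t\qquad(0\le t\le1),$$
with $c_0$ small. A map whose difference from the identity has small $C^\beta$ norm belongs to $\mathcal F$.

For $0<\lambda\le1$, let $\Psi^\lambda$ be the time-one flow of $v_\lambda(x)=\lambda^\beta v(x/\lambda)$, which is supported in a cube of side $\lambda$. On that cube, $\Psi^\lambda(x)=\lambda\Psi_{\lambda^{\beta-1}}(x/\lambda)$. Hence $\Psi^\lambda\in\mathcal F$ and
$$c\lambda^\beta\le\sup_x|\Psi^\lambda(x)-x|\le\lambda^\beta .$$

*Small noise.* If $1/\lambda$ is an integer, some cube of side $\lambda$ contains at most $n\lambda^d$ design points. Place $\Psi^\lambda$ there.

With $1/\lambda=\lfloor n^{1/d}\rfloor+1$, the cube is empty and the law of the data is unchanged. With $1/\lambda=\lceil(n/\sigma^2)^{1/(2\beta+d)}\rceil$, for $\sigma>0$, the right side of (6.1) is at most one. By (6.2),
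$$\mathcal R_n(\mathcal X)\ge c\big(n^{-\beta/d}+(\sigma^2/n)^{\beta/(2\beta+d)}\big).$$
This proves part 1 when (6.9) fails. From now on we assume (6.9), so that $h=\sigma$.

*The first term of $r_n$.* Choose $\lambda^{2\beta+d}=\sigma^2N^{-d}\ell^{-2}$, and apply Lemma 6.5 to $v_\lambda$. Since $\|v_\lambda\|_2^2\le\lambda^{2\beta+d}$, parts (a) and (c) together with (6.1) give
$$\|P_{\Psi^\lambda(\mathcal X)}-P_{\mathcal X}\|\le n^{-1}+C\ell^{-1/2}.$$
By (6.2), $\mathcal R_n(\mathcal X)\ge c\lambda^\beta\ge\ell^{-A}\sigma^{\beta(d+2)/(2\beta+d)}$.

*The second term of $r_n$.* Apply Lemma 6.5 to $v$ itself. Bernstein's inequality for trigonometric polynomials and part (b) give
$$\|\Phi_t-\Psi_t\|_{C^\beta}\le C\ell N^\beta\kappa^{-1/2}\min\{t,1/N\}.\tag{6.17}$$
Part (b) also gives $\|\theta_t\|_\infty=o(t)$, so $\sup_x|\Phi_t(x)-x|\ge ct$. Whenever the right side of (6.17) tends to zero, we have $\Phi_t\in\mathcal F$. Part (a) and (6.2) then give $\mathcal R_n(\mathcal X)\ge ct$.

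This applies to $t=\min\{1,\ell^{-2}N^{-\beta}\sqrt\kappa\}$, which is at least $\ell^{-A}\min\{1,\sqrt n\,\sigma^{\beta+d/2}\}$. Part 1 follows.

*Above the threshold.* If $\sigma\ge\ell^8\sigma_*$, then $N\sigma_*\le2\ell^{-2}$. For $t=1$, the right side of (6.17) equals
$$C\ell\,(N\sigma_*)^{(d+2\beta-2)/2}\le C/\ell .$$
So the preceding argument applies with $t=1$, and part 2 follows. ∎

### 6.4. Proof of Theorem 5.1

*Proof.* Relabel so that $\pi$ is the identity. For the upper bound, we may assume that $n\sigma^d$ is below a small constant, since the claim is otherwise trivial.

Work on the event that Theorem 4.2 holds and $\max_i|\xi_i|\le\ell$. Its complement contributes at most $C/n$ errors in expectation. On this event, $\eta=\hat\Phi-\Phi$ is $\ell^{-1}$-Lipschitz and is bounded by $\delta:=\ell^Ar_n\le n^{-1/d-c}$. In particular, $|\hat\Phi(x)-\hat\Phi(x')|\ge|x-x'|/(2\Lambda)$.

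Consider a cycle $(i_1,\dots,i_k)$ of $\hat\pi$ with $k\ge2$, and put $i_{k+1}=i_1$. Its cost is at most the cost of the true assignment on the same indices. The triangle inequality then gives
$$\sum_j|x_{i_{j+1}}-x_{i_j}|^2\le C\tau^2\sum_j(1+|\xi_{i_j}|^2)\tag{6.18}$$
with $\tau=\max\{\sigma,\delta\}$.

Fix a large constant $k_0$. We show that for $k\le k_0$, (6.18) also holds with $\tau=\sigma$. Such a cycle lies in a ball of radius $o(1)$, so we may compute in $\mathbb R^d$. Put $d_j=\hat\Phi(x_{i_{j+1}})-\hat\Phi(x_{i_j})$. Since $\sum_jd_j=0$, the comparison of costs reads
$$\sum_j|d_j|^2\le2\sum_j\big\langle d_j,\ \eta(x_{i_{j+1}})-\eta(x_{i_1})-\sigma\xi_{i_{j+1}}\big\rangle .$$
The terms involving $\eta$ are at most $Ck_0\ell^{-1}\sum_j|d_j|^2$ and can be absorbed on the left. The Cauchy–Schwarz inequality then gives the claim.

For a fixed tuple of distinct indices, the indicator of (6.18) is at most
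$$\exp\Big(\frac14\sum_j(1+|\xi_{i_j}|^2)-\frac1{4C\tau^2}\sum_{j<k}|x_{i_{j+1}}-x_{i_j}|^2\Big).$$
Its expectation is at most $C^k\tau^{d(k-1)}$, and the event has probability zero if $\tau=0$. Each mismatched index starts one such tuple. The expected number of errors on our event is therefore at most
$$\sum_{k\ge2}C^kn(n\sigma^d)^{k-1}+\sum_{k>k_0}C^kn(n\delta^d)^{k-1}\le Cn^2\sigma^d+1/n ,$$
provided $k_0$ is large enough.

For the converse, let $\sigma>0$ and split $\mathbb T$ into $\lceil1/\sigma\rceil^d$ equal cubes. Since $n\sigma^d\le1$, the expected number of cubes containing exactly two design points is at least $cn^2\sigma^d$. Exchanging the partners of two such points changes the law of the data by at most $d$ in Kullback–Leibler divergence. Under a uniform $\pi$, any estimator therefore mismatches one of them with probability at least $c$. Summing over these cubes completes the proof. ∎

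## 7. Conclusion

A smooth map between two sensors can be learned from shuffled readings without monotonicity and without known pairs. Matching landmark degrees attains the minimax rate up to logarithms. The noise level $n^{-1/(d+2\beta-2)}$ separates polynomial accuracy from inconsistency, again up to logarithms. The pairing can be recovered at the same thresholds as when the map is known.

The results have limits. We work on the flat torus with known $\sigma$, $\beta$ and $\Lambda$. We have not optimized the logarithmic factors, and the exponent of the running time grows with $d$ and $\beta$. The lower bound uses maps that depend on the design, as the fixed-design risk permits. If $\Phi$ must be chosen before the design is drawn, Theorems 4.2 and 5.1 still hold, but we do not claim that the threshold is the same.

## References

1. L. Ambrosio, F. Stra, D. Trevisan, *A PDE approach to a 2-dimensional matching problem*, Probab. Theory Related Fields 173 (2019).
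2. S. S. Bhattacharjee, D. Campbell, R. Shome, *Correspondence-free camera pose estimation by matching moments*, arXiv:2611.20797.
3. A. Bondarenko, D. Radchenko, M. Viazovska, *Optimal asymptotic bounds for spherical designs*, Ann. of Math. 178 (2013).
4. H. Chui, A. Rangarajan, *A new point matching algorithm for non-rigid registration*, Comput. Vis. Image Underst. 89 (2003).
5. C. Durot, D. Mukherjee, *Minimax optimal rates of convergence in monotone shuffled and unlinked regression models under vanishing noise*, preprint (2024).
6. T. Galstyan, A. Karagulyan, A. Minasyan, *Exact permutation recovery under unknown scalar affine transformation*, arXiv:2607.08628.
7. N. García Trillos, D. Slepčev, *On the rate of convergence of empirical measures in ∞-transportation distance*, Canad. J. Math. 67 (2015).
8. Y. Han, J. Niles-Weed, *Approximate independence of permutation mixtures*, preprint (2024).
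9. R. D. Keane, R. J. Adrian, *Theory of cross-correlation analysis of PIV images*, Appl. Sci. Res. 49 (1992).
10. D. Kunisky, J. Niles-Weed, *Strong recovery of geometric planted matchings*, SODA (2022).
11. R. R. Lederman, R. Talmon, *Learning the geometry of common latent variables using alternating-diffusion*, Appl. Comput. Harmon. Anal. 44 (2018).
12. T. Leighton, P. Shor, *Tight bounds for minimax grid matching with applications to the average case analysis of algorithms*, Combinatorica 9 (1989).
13. J. Moser, *On the volume elements on a manifold*, Trans. Amer. Math. Soc. 120 (1965).
14. A. Myronenko, X. Song, *Point set registration: coherent point drift*, IEEE Trans. Pattern Anal. Mach. Intell. 32 (2010).
15. X. Niu, T. Schramm, J. Xu, *High-dimensional Procrustes matching via tree counts*, arXiv:2607.08538.
16. A. Pananjady, M. J. Wainwright, T. A. Courtade, *Linear regression with shuffled data: statistical and computational limits of permutation recovery*, IEEE Trans. Inform. Theory 64 (2018).
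17. P. Rigollet, J. Weed, *Uncoupled isotonic regression via minimum Wasserstein deconvolution*, Inf. Inference 8 (2019).
18. D. Schnaus, T. Dagès, D. Cremers, X. Wang, P. Isola, *Shared geometry as a Rosetta stone: cross-modal alignment without paired data*, arXiv:2610.09411.
19. C. Shen, H.-T. Wu, *Scalability and robustness of spectral embedding: landmark diffusion is all you need*, Inf. Inference 11 (2022).
20. P. W. Shor, J. E. Yukich, *Minimax grid matching and empirical measures*, Ann. Probab. 19 (1991).
21. M. Slawski, B. Sen, *Permuted and unlinked monotone regression in $\mathbb R^d$: an approach based on mixture modeling and optimal transport*, J. Mach. Learn. Res. 25 (2024).
22. H. Wang, Y. Wu, J. Xu, I. Yolou, *Random graph matching in geometric models: the case of complete graphs*, COLT (2022).
23. S.-Y. Yeh, H.-T. Wu, R. Talmon, M.-P. Tsui, *Landmark alternating diffusion*, SIAM J. Math. Data Sci. 7 (2025); arXiv:2404.19649.
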